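# Multivariate Integrated Empirical Functionals of Growing Order under Independence: Limit Laws, Collapse, and the Critical Order in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-fold integrated distribution function $F^{(p)}(\mathbf u)$ is a chain probability. We study its unbiased estimator $U_{n,p}(\mathbf u)$ when $p$ grows with the sample size $n$, for laws with $d\ge4$ independent continuous coordinates and fixed $\mathbf u$ with $F(\mathbf u)>0$. The ratio $U_{n,p}(\mathbf u)/F^{(p)}(\mathbf u)$ tends to one in probability if and only if $p=o(n^{1/d})$. For $p\sim c\,(nF(\mathbf u))^{1/d}$, there are constants $0<\underline c_d\le\overline c_d\le e$ such that the ratio converges in law to a product of two independent positive variables if $c<\underline c_d$, and to zero if $c>\overline c_d$. Our main theorem shows that, as $d\to\infty$, both constants equal
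$$e\Big(1-\frac1d-\sqrt{\frac{2e}{\pi}}\;d^{-3/2}+o(d^{-3/2})\Big).$$
The second moment method reaches only $2+o(1)$. The half-integer power comes from a multiscale effect, which we analyze through a recursion of Derrida–Retaux type. The same constants govern the detection of a hidden subsample on which all coordinates are concordant. We do not prove that $\underline c_d=\overline c_d$ for fixed $d$.

**Keywords:** Integrated empirical process; U-statistic of growing order; random partial order; directed polymer; detection threshold

**MSC (2020):** 60F05, 62G30, 62G10, 60K35, 82B44

## 1 Introduction

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. random vectors with continuous distribution function $F$ on $[0,1]^d$. Vectors are compared componentwise, and a *chain* is a totally ordered set of vectors. Put $F^{(0)}=F$ and $F^{(p)}(\mathbf u)=\int_{[\mathbf 0,\mathbf u]}F^{(p-1)}\,dF$. Bouzebda [6, Proposition 7.3] shows that
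$$F^{(p)}(\mathbf u)=\mathbb P\{\mathbf X_{p+1}\le\dots\le\mathbf X_1\le\mathbf u\}.$$
With $(n)_k=n(n-1)\cdots(n-k+1)$, an unbiased estimator is
$$U_{n,p}(\mathbf u)=\frac1{(n)_{p+1}}\sum_{i_1,\dots,i_{p+1}\text{ distinct}}\mathbb 1\{\mathbf X_{i_{p+1}}\le\dots\le\mathbf X_{i_1}\le\mathbf u\}.$$
For independent coordinates, the same proposition gives
$$F^{(p)}(\mathbf u)=F(\mathbf u)^{p+1}/((p+1)!)^d.\tag{1.1}$$

Integrated empirical processes were brought into goodness-of-fit testing by Henze and Nikitin [12], and their univariate strong approximation for fixed $p$ is given in [1]. In several dimensions, still for fixed $p$, the process is asymptotically equivalent to its Hájek projection [6, Theorem 8.19]. Section 6 of [6] asks when the higher-order terms matter, and raises the question of power. We address both by letting $p$ grow.

In the plane, $U_{n,k-1}(\mathbf 1)$ counts increasing subsequences of length $k$ in a random permutation. Pinsky [14, 15] proved a law of large numbers for $k=o(n^{2/5})$ and showed that it fails for $k\gg n^{4/9}$. In dimension $d$, Bollobás and Winkler [5] proved that the longest chain has about $c_dn^{1/d}$ points, where $c_d<e$ and $c_d\to e$; see also Pittel [16]. These last results say when the estimator vanishes, but not when it has the right order of magnitude.

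Our first goal is to describe the estimator on the scale $p\asymp n^{1/d}$ for independent coordinates and $d\ge4$. It then behaves like the partition function of a directed polymer [8]. Our second and main goal is to locate the order at which it collapses. In polymer language this is the boundary of the weak disorder phase. For lattice polymers there are bounds on this boundary [3, 11], nonrigorous expansions in $1/d$ [9], and a description of the integrability at the critical point [13]. We know of no earlier rigorous expansion of such a boundary to the precision obtained here.

Several tools are borrowed. Conditioning on a size-biased path is due to Birkner [3]. Rare stretches and fractional moments are used for copolymers in [4, 18]. Factorization into two endpoint contributions is known for lattice polymers [19]. The flow in Section 5.5 appears in approximate and hierarchical treatments of depinning by Tang and Chaté [17] and Derrida and Retaux [10]. The quantity iterated in Section 5.4 is modeled on the criterion of Collet, Eckmann, Glaser and Martin [7]. The new point is that this mechanism yields matching upper and lower bounds in a model that is not hierarchical.

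Section 2 states the results, and Section 3 applies them to testing. Section 4 lists open questions. The proofs are in Section 5.

## 2 Limit laws and the critical order

**Assumption 1.** The dimension is $d\ge4$, the coordinates of $\mathbf X_1$ are independent with continuous margins, and $\mathbf u$ is fixed with $F(\mathbf u)>0$.

Write $\mathcal R_{n,p}=U_{n,p}(\mathbf u)/F^{(p)}(\mathbf u)$, where $p=p_n<n$. The main regime is
$$p/(nF(\mathbf u))^{1/d}\longrightarrow c\in(0,\infty).\tag{2.1}$$

### The limiting variable

Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be independent vectors with independent standard exponential coordinates. Put $\mathbf S_i=\boldsymbol\xi_1+\dots+\boldsymbol\xi_i$ and $\mathcal S=\{\mathbf S_i:i\ge1\}$. Let $\mathcal P$ be an independent Poisson process of intensity $c^{-d}$ on $(0,\infty)^d$.

Restricted to $[0,\varrho]^d$, the law of $\mathcal P\cup\mathcal S$ has a density $W_{c,\varrho}$ with respect to that of $\mathcal P$. Evaluated at $\mathcal P$, these densities form a nonnegative martingale in $\varrho$. We denote its limit by $W_c=W_c(\mathcal P)$. Finally, set
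$$\Gamma_d=\sum_{l,m\ge0}\Big[\binom{l+m}{l}2^{-l-m-1}\Big]^d .$$
The terms with $l+m=N$ add up to $O(N^{-(d-1)/2})$, so $\Gamma_d<\infty$ for $d\ge4$.

**Theorem 2.1.** *There are constants depending only on $d$, with $\Gamma_d^{-1/d}\le\underline c_d\le\overline c_d\le e$, such that the following hold under Assumption 1.*

(i) *$\mathcal R_{n,p}\to1$ in probability if and only if $p=o(n^{1/d})$.*

(ii) *If (2.1) holds with $c<\underline c_d$, then $W_c$ is almost surely positive, nonconstant and of mean one. Moreover $\mathcal R_{n,p}\xrightarrow{\mathcal L}W_cW_c'$, where $W_c'$ is an independent copy of $W_c$.*

(iii) *If (2.1) holds with $c>\overline c_d$, then $\mathcal R_{n,p}\to0$ in probability.*

From now on, $\underline c_d$ is the largest and $\overline c_d$ the smallest constant with these properties.

**Theorem 2.2.** *Let $\kappa=\sqrt{2e/\pi}$. As $d\to\infty$, each of $\underline c_d$ and $\overline c_d$ equals*
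$$e\big(1-d^{-1}-\kappa\,d^{-3/2}+o(d^{-3/2})\big).$$

**Remark 2.3.** Under (2.1), the expected number of chains of $p+1$ points below $\mathbf u$ is $(e/c)^{dp+o(p)}$. The estimator thus collapses while this expectation is still exponentially large, at the rate $1+(\kappa+o(1))d^{-1/2}$ per point.

**Remark 2.4.** Write $|\mathbf z|=z_1+\dots+z_d$. For $c<\underline c_d$ we shall see that
$$W_c(\mathcal P)=\sum_{\mathbf x\in\mathcal P}c^de^{-|\mathbf x|}\,W_c(\mathcal P-\mathbf x),\tag{2.2}$$
where $W_c$ reads only the points in the open positive orthant. Hence $\mathbb EW_c^{1+t}\ge c^{dt}(1+t)^{-d}\,\mathbb EW_c^{1+t}$, and this moment is infinite when $c>(1+t)^{1/t}$. In particular, the variance of $\mathcal R_{n,p}$ diverges for $2<c<\underline c_d$.

The exponent $t=2/(d-1)$, which is critical for lattice polymers [13], suggests the term $-1/d$ in Theorem 2.2. It does not produce the term of order $d^{-3/2}$.

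## 3 Statistical applications

Consider the null hypothesis that the sample is i.i.d. with $d\ge4$ independent continuous coordinates. For $\mathcal A\subset\{1,\dots,n\}$, let $\mathbb P_{\mathcal A}$ be the null law $\mathbb P$ conditioned on $\{\mathbf X_i:i\in\mathcal A\}$ being a chain. Under this alternative the $d$ rankings of the sample agree on $\mathcal A$, while each coordinate taken alone keeps its null law. When only $k=\#\mathcal A$ is known, the minimax risk is
$$r_{n,k}=\inf_\phi\Big\{\mathbb P(\phi=1)+\max_{\#\mathcal A=k}\mathbb P_{\mathcal A}(\phi=0)\Big\}.$$

Let $\mathbb Q$ be the average of the laws $\mathbb P_{\mathcal A}$. By (1.1),
$$\frac{d\mathbb Q}{d\mathbb P}=L_{n,k}:=(k!)^d\,U_{n,k-1}(\mathbf 1).\tag{3.1}$$
The Neyman–Pearson test $\mathbb 1\{L_{n,k}>1\}$ is symmetric in the observations, so it has the same power against every $\mathcal A$. It is therefore minimax, and $r_{n,k}=\mathbb E\min(L_{n,k},1)$. It depends only on the ranks. Theorem 2.1 with $\mathbf u=\mathbf 1$ gives the following.

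**Corollary 3.1.** *Let $d\ge4$ and $k/n^{1/d}\to c<\infty$. Then*
$$r_{n,k}\longrightarrow\begin{cases}1,&c=0,\\ \mathbb E\min(W_cW_c',1)\in(0,1),&0<c<\underline c_d,\\ 0,&c>\overline c_d.\end{cases}$$

A growing order is essential. Changing $k$ observations moves $\sqrt n\,U_{n,p}$ by at most $(p+1)k/\sqrt n$, uniformly in $\mathbf u$. For fixed $p$ and $k=O(n^{1/d})$, the integrated process therefore has the same limit under both hypotheses.

## 4 Conclusion and perspectives

For $d\ge4$ independent coordinates, the estimator is consistent in ratio at orders $o(n^{1/d})$. On the scale $n^{1/d}$ it is first correct up to a random factor, and then collapses. Theorem 2.2 locates the collapse within $o(d^{-3/2})$.

We expect that $\underline c_d=\overline c_d$ for every $d\ge4$, but our bounds do not show this. Dimension three, where $\Gamma_d$ diverges logarithmically, is not covered. Neither are dependent coordinates.

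## 5 Mathematical developments

We may assume that the margins are uniform. The letter $C$ denotes positive constants that do not depend on $d$ or $n$. They may depend on the parameters $\sigma$ and $\delta$ below.

### 5.1 Kernel estimates

Put $q_m(t)=e^{-t}t^m/m!$. The density of $\mathbf S_m$ is $f_m(\mathbf z)=\prod_jq_{m-1}(z_j)$. Let $G=\sum_{m\ge1}f_m$, so that $\int G^2=\Gamma_d$.

The maximum of $\sqrt t\,q_m(t)$ is $(m+\frac12)^{m+1/2}e^{-m-1/2}/m!$. It decreases in $m$ by concavity of the logarithm, so $q_m(t)\le(2et)^{-1/2}$. The arithmetic–geometric mean inequality gives $f_{m+1}(\mathbf z)\le q_m(|\mathbf z|/d)^d$. Since $\sum_mq_m=1$,
$$G(\mathbf z)\le\min\{1,(2e|\mathbf z|/d)^{-(d-1)/2}\}.\tag{5.1}$$

By Stirling's formula, $\|f_m\|_\infty^{1/d}\sim(2\pi m)^{-1/2}$ as $m\to\infty$. For $m\ge2$ write
$$f_m=\|f_m\|_\infty e^{-I_m},\qquad I_m(\mathbf z)=\sum_jD(z_j,m-1),\qquad D(t,s)=t-s-s\log(t/s).$$
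The function $D$ is convex and homogeneous, whence
$$I_{m+m'-1}(\mathbf z+\mathbf z')\le I_m(\mathbf z)+I_{m'}(\mathbf z').\tag{5.2}$$
Laplace's method gives $\mathbb E\exp(tD(S_{m,1},m-1))\to(1-t)^{-1/2}$ as $m\to\infty$, for $t<1$. By Chernoff's bound, for fixed $\delta>0$ and large $d$,
$$\mathbb P\{|I_m(\mathbf S_m)-d/2|>\delta d\}\le e^{-d/C}\qquad\text{for all }m\ge d.\tag{5.3}$$

### 5.2 Two criteria and the proof of Theorem 2.1

A *string* is a sequence of nonnegative integers $i_0<\dots<i_r$, with $r\ge0$. Its *links* are its consecutive pairs. Given a kernel $g\ge0$ and $\lambda>0$, the link $(i,j)$ has weight $\lambda^{-1}g(\mathbf S_j-\mathbf S_i)$. The weight of a string is the product of the weights of its links. Let $\Xi(g,\lambda)$ be the total weight of the strings starting at $0$.

**Proposition 5.1.** *Fix $d\ge4$. Let $k/n^{1/d}\to c\in[0,\infty)$ and put $\lambda=c^{-d}\in(0,\infty]$.*

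(a) *Suppose that $\Xi(G,\lambda')<\infty$ a.s. for some $\lambda'<\lambda$. If $c=0$, then $L_{n,k}\to1$ in probability. If $c>0$, then the conclusions of Theorem 2.1(ii) hold for $L_{n,k}$.*

(b) *Suppose that $c>0$ and $\Xi(g,\lambda)=\infty$ a.s. for some $g$ with $\int g<1$. Then $L_{n,k}\to0$ in probability.*

*Proof of (a).* Write $L=L_{n,k}$ and $K=k+1$.

**Step 1: conditioning on the planted chain.** Under $\mathbb Q$, the sample consists of the planted points $(S_{i,j}/S_{K,j})_{j\le d}$, $1\le i\le k$, and $n-k$ independent uniform points. Stretch the cube onto $[\mathbf 0,\mathbf S_K]$. Put $\lambda_n=(n-k)/\prod_jS_{K,j}$, which tends to $\lambda$ in probability.

Classify a chain of $k$ sample points by the indices $i_1<\dots<i_{r-1}$ of the planted points it uses, and put $i_0=0$, $i_r=K$. Record also the number $m_l-1$ of its other points between $\mathbf S_{i_{l-1}}$ and $\mathbf S_{i_l}$. The increasing $(m-1)$-tuples in $[\mathbf 0,\mathbf z]$ have volume $e^{|\mathbf z|}f_m(\mathbf z)$. Since $(n-k)_{k-r+1}/(n)_k\le(n-k)^{1-r}$, we obtain
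$$\mathbb E_{\mathbb Q}[L\mid\mathcal S]\le\frac1{f_K(\mathbf S_K)}\sum_{r\ge1}\lambda_n^{1-r}\sum_{0=i_0<\dots<i_r=K}\ \sum_{m_1+\dots+m_r=K}\ \prod_{l=1}^rf_{m_l}(\mathbf S_{i_l}-\mathbf S_{i_{l-1}}).$$

Some $m_l$ is at least $K/r$. Bound its factor by $C^d(r/K)^{d/2}$ and sum the other $m$'s freely. This gives
$$\mathbb E_{\mathbb Q}[L\mid\mathcal S]\le\Theta_n\sum_{0\le i<j\le K}\Xi_i\,\Xi'_{K-j},\qquad\Theta_n=\frac{C^d\sup_{r\ge1}r^{d/2}(\lambda'/\lambda_n)^{r-1}}{K^{d/2}f_K(\mathbf S_K)}.\tag{5.4}$$
Here $\Xi_i$ is the part of $\Xi(G,\lambda')$ due to strings ending at $i$, and $\Xi_i'$ is its analogue for the walk reversed from time $K$.

By the local limit theorem, $\Theta_n$ is bounded in probability. So $L$ is tight under $\mathbb Q$, which means that it is uniformly integrable under $\mathbb P$.

**Step 2: only the corners matter.** Let $c>0$, and now scale the unit cube by $K$. Call $[0,\varrho]^d$ and $[K-\varrho,K]^d$ the corners. Let $E_\varrho$ be the contribution to $L$ of the chains that use a planted point outside the corners.

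Chains using a planted index in $(N,K-N)$ contribute only to the terms of (5.4) with $i>N$ or $K-j>N$. For fixed $N$ and large $\varrho$, the other planted points lie in the corners with high probability. Consequently
$$\lim_{\varrho\to\infty}\limsup_n\mathbb E_{\mathbb Q}\min(E_\varrho,1)=0.$$

Let $L^\varrho$ be the $\mathbb P$-conditional expectation of $L$ given the point configuration in the corners. Replace each planted point outside the corners by a fresh uniform point outside the corners. The new configuration has law $L^\varrho\,d\mathbb P$, and $L$ has decreased by at most $E_\varrho$. With $h(x)=x/(1+x)$, it follows that
$$\mathbb E[Lh(L)]\le\mathbb E[L^\varrho h(L)]+\mathbb E_{\mathbb Q}\min(E_\varrho,1).$$
Since $\mathbb E[(L-L^\varrho)h(L^\varrho)]=0$, this reads
$$\mathbb E\frac{(L-L^\varrho)^2}{(1+L)(1+L^\varrho)}\le\mathbb E_{\mathbb Q}\min(E_\varrho,1).\tag{5.5}$$

Reflect the upper corner. The two corner configurations converge in total variation to independent copies of $\mathcal P\cap[0,\varrho]^d$ under $\mathbb P$, and of $(\mathcal P\cup\mathcal S)\cap[0,\varrho]^d$ under $\mathbb Q$. This follows from Poisson approximation and from Scheffé's lemma for the first and last spacings. Hence $L^\varrho\xrightarrow{\mathcal L}W_{c,\varrho}W'_{c,\varrho}$. Now (5.5) gives $L\xrightarrow{\mathcal L}W_cW'_c$, and uniform integrability gives $\mathbb EW_c=1$.

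If $c=0$, take $\varrho=0$, so that $L^0=1$. Only the terms with $r\ge2$ contribute to $E_0$, and the supremum in (5.4) over $r\ge2$ tends to zero in probability. So (5.5) gives $L\to1$.

**Step 3: positivity.** Since $\mathbb EW_c=1$, the function $W_c$ is the density of $\mathcal P\cup\mathcal S$ with respect to $\mathcal P$. It is nonconstant because these laws differ. Conditioning on $\mathbf S_1$ and applying Mecke's formula gives (2.2).

By ergodicity, almost surely $W_c(\mathcal P-t\mathbf 1)>0$ for some integer $t\ge0$. Then (2.2), applied at $t\mathbf 1$, provides $\mathbf x\in\mathcal P$ with $W_c(\mathcal P-\mathbf x)>0$. Applied at the origin, it gives $W_c>0$.

*Proof of (b).* Scale the cube by $(n/\lambda)^{1/d}\sim K$. Let $T$ be the sum of $\prod_l\lambda^{-1}g(\mathbf x_l-\mathbf x_{l-1})$ over all chains $\mathbf x_1<\dots<\mathbf x_r$ of sample points, with $\mathbf x_0=\mathbf 0$. Then $\mathbb ET\le\sum_r(\int g)^r<\infty$.

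Under $\mathbb Q$, the first $N$ planted points converge in total variation to $(\mathbf S_1,\dots,\mathbf S_N)$, for each $N$. So $T\to\infty$ in $\mathbb Q$-probability. Thus $\mathbb P$ and $\mathbb Q$ are asymptotically singular, that is, $L\to0$. $\square$

*Proof of Theorem 2.1.* First take $\mathbf u=\mathbf 1$ and $k=p+1$, so that $\mathcal R_{n,p}=L_{n,k}$. We have $\mathbb E\,\Xi(G,\lambda')=\sum_r(\Gamma_d/\lambda')^r$, so Proposition 5.1(a) applies for $0\le c<\Gamma_d^{-1/d}$. The expected number of chains of $k$ points is at most $(ne^d/k^d)^k$, so $L_{n,k}\to0$ when $\liminf k/n^{1/d}>e$.

Adding independent uniform points to the sample and relabeling at random cannot increase total variation. Therefore
$$\mathbb E|L_{n,k}-1|\ \text{ is nonincreasing in }n.\tag{5.6}$$
Comparison with a small $c>0$ now proves necessity in (i). It also follows from (5.6) that collapse at one value of $c$ implies collapse at all larger values.

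For general $\mathbf u$, condition on the number $N$ of observations below $\mathbf u$. Then $\mathcal R_{n,p}$ has the law of $L_{N,k}\,(N)_k/((n)_kF(\mathbf u)^k)$. When $k=O(n^{1/d})$, the factor multiplying $L_{N,k}$ tends to one in probability, because $k=o(\sqrt n)$. When $k/n^{1/d}\to\infty$, the estimator vanishes with probability tending to one. All three assertions carry over. $\square$

### 5.3 Large rises of a scalar walk

From here on, $d$ is large and Landau symbols refer to $d\to\infty$. Fix $\sigma>0$ and set
$$\varepsilon=\sigma d^{-1/2},\qquad\lambda=e^{-d+1+\varepsilon},\qquad B=d^2.$$
For parameters $\theta=2/d+O(d^{-2})$ and $\gamma=1+\varepsilon+O(1/d)$, let
$$V_i=\theta\big(i(d-\gamma)-|\mathbf S_i|\big),\qquad M^*=\max_{0\le i\le j\le B}(V_j-V_i).$$
Uniformly for $|t|\le4$,
$$\log\mathbb Ee^{tV_1}=t\theta(d-\gamma)-d\log(1+t\theta)=\frac{2t}d(t-1-\varepsilon)+O(d^{-2}).\tag{5.7}$$
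So $\mathbb Ee^{aV_1}=1$ for some $a=1+\varepsilon+O(1/d)$. Put $R_i=V_i-\min_{l\le i}V_l$. Time reversal and Doob's inequality give
$$\mathbb P(R_B>x)=\mathbb P\big(\max_{i\le B}V_i>x\big)\le e^{-ax}.\tag{5.8}$$

**Lemma 5.2.** *Uniformly in $x\ge0$, we have $\mathbb P(M^*>x)\le(2+o(1))\,d\,e^{-ax}$. Uniformly in $2\log d\le x\le d^{2/3}$, we have $\mathbb P(M^*>x)\ge(2-o(1))\,d\,e^{-ax}$.*

*Proof.* Let $\zeta_l$ be the decrease of the running minimum of $V$ at time $l$, and put $\Lambda_i=\sum_{l\le i}(1-e^{-a\zeta_l})$. Then $e^{aR_i}-\Lambda_i$ is a martingale.

The variable $V_B$ has mean $-(2+o(1))d$ and variance $O(d)$. By Doob's inequality, $\sum_{l\le B}\zeta_l/(2d)\to1$ in $L^1$. Also $\max_{l\le B}\zeta_l\to0$ in probability, so $\Lambda_B/(2d)\to1$ in $L^1$. Doob's inequality for the submartingale $e^{aR_i}$ gives the upper bound.

For the lower bound, let $\tau$ be the first time that $R_i>x$. The upper bound gives $\mathbb P(\tau\le B)\le3/d$. By optional stopping,
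$$\mathbb Ee^{aR_{\tau\wedge B}}=1+\mathbb E\Lambda_{\tau\wedge B}\ge(2-o(1))d.$$
By (5.8), the event $\{\tau>B\}$ contributes at most $1+ax=o(d)$ to the left side.

An increment of $V$ is at most $3$, and exceeds $d^{-1/10}$ with probability at most $e^{-d^{4/5}/C}$. So the event $\{\tau\le B\}$ contributes at most $(1+o(1))e^{ax}\,\mathbb P(\tau\le B)+o(1)$. The claim follows. $\square$

### 5.4 The subcritical side

**Proposition 5.3.** *If $\sigma>\kappa$, then $\Xi(G,\lambda)<\infty$ a.s. for all large $d$.*

*Proof.* Take $\theta=2/(d-6)$ and $\gamma=1+\varepsilon-1/d$. Fix $\delta\in(0,1/2)$ so small that
$$\eta:=e^{1+3\delta}/(2\pi)+\delta\quad\text{satisfies}\quad4\eta<\sigma^2.$$
Divide the indices into *blocks* $\{lB,\dots,(l+1)B-1\}$. Attach to this block the increments $\boldsymbol\xi_i$ with $lB<i\le(l+1)B$.

A link $(i,j)$ is *compressed* if $|\mathbf S_j-\mathbf S_i|<(j-i)d/2$. It is *long* if it is not compressed and skips at least one whole block. A string without long links is a *group*.

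**Step 1: long links.** Consider two blocks separated by $s\ge1$ whole blocks. Let $J$ be the largest weight of a long link between them, or $0$ if there is none. Put $H=(s^2J)^\theta+\delta/(sB)$. We claim that
$$\frac{\delta}{sB}\le H\le\frac1s,\qquad\mathbb E[H\mid\text{increments outside the }s\text{ skipped blocks}]\le\frac{\eta}{sB}.\tag{5.9}$$

Let $m=sB$. By (5.1), $(s^2J)^\theta\le e^3/m$, which gives the first part.

Let $\mathbf z$ be the sum of the $m$ skipped increments, and let
$$\mathcal T=\{I_m(\mathbf z)\ge(\tfrac12-\delta)d,\ |\mathbf z|\le2md\}.$$
Then $\mathbb P(\mathcal T^c)=o(1)$ uniformly in $s$, by (5.3) and Chebyshev's inequality. Each of the $B^2$ possible links has displacement $\mathbf z+\mathbf z'$, with $\mathbf z'$ fixed by the conditioning.

The numbers $|\mathbf S_i|$ are distributed as every $d$-th point of a unit Poisson process. So the integral of $G$ over any slab $\{t\le|\mathbf x|\le t+2md\}$ is at most $3m$. The conditional expectation of $s^2J\,\mathbb 1_{\mathcal T}$ is therefore at most
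$$s^2B^2\,e^d\cdot3m\,\|f_m\|_\infty e^{-(1/2-\delta)d}.$$
The $\theta$-th power of this bound is $(1+o(1))e^{1+2\delta}/(2\pi m)$. Jensen's inequality completes the proof of (5.9).

**Step 2: groups.** For an interval of $l$ blocks, let $Y$ be the total weight of the groups that start in its first block and end in its last. Put
$$e^M=(4l^2Y)^\theta,\qquad x=M+\log(8Bl/\delta),\qquad\mu(\cdot)=\sum_{l\ge1}\mathbb E[e^M;\,x\in\cdot\,].$$
We claim that
$$\int(1+x_+)\,d\mu\le(2+o(1))\,d/\varepsilon^2=(2+o(1))B/\sigma^2.\tag{5.10}$$

Split the weight of a link of length one according to $G=f_1+(G-f_1)$. Call the first part a *step*. Call the second part, and every link of greater length, a *jump*. Let $v(i,j)$ be the product of the step weights from $i$ to $j$, and put $b=\lceil d^{9/10}\rceil$. A jump $(i,j)$ in a group is

- *small* if $j-i\le2b$ and its weight is at most $d^{-3}v(i,j)$;
- *medium* if $j-i>2b$ and it is not compressed, which forces $j-i<2B$;
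- *exceptional* otherwise.

Every jump has weight at most $e^d$. We next bound the probability of being exceptional.

If $2\le j-i\le2b$ and $|\mathbf S_j-\mathbf S_i|/d$ is within $0.01$ of $j-i$, then (5.1) bounds the weight by $e^{-d/10}v(i,j)$. If $j=i+1$, the weight is at most $2v(i,j)\prod_r\xi_{j,r}$ whenever this product is at most $1/2$. Moreover $\mathbb E\prod_r\xi_{j,r}^{1/2}=(\sqrt\pi/2)^d$. So a jump of length at most $2b$ is exceptional with probability at most $e^{-d^{1/10}/C}$. A link of length $m$ is compressed with probability at most $e^{-md/C}$.

The strings from $i$ to $j$ made of steps and small jumps have total weight
$$T^0(i,j)\le v(i,j)(1+2bd^{-3})^{j-i}\le e^{(V_j-V_i)/\theta}.$$
For $l=1$, let $Y^0$ be their contribution to $Y$. For $l\ge2$, let $Y^0=0$. Put $Y'=Y-Y^0$. We show that, for $t\in\{1,1+\varepsilon/2\}$,
$$\sum_{l\ge1}e^l\,\mathbb E(Y')^{\theta t}=o(d/\varepsilon).\tag{5.11}$$
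We use subadditivity of $y\mapsto y^{\theta t}$, independence on disjoint intervals, and the bound $\mathbb Ee^{tV_1}\le e^{-\varepsilon/(2d)}$ from (5.7). There are three contributions.

*(a) Only steps and small jumps, with $l\ge2$.* Apply (5.8) in the first and last blocks. Since $(B^2)^{\theta t}\le C$, the contribution is at most
$$C\varepsilon^{-2}\sum_{l\ge2}e^le^{-(l-2)\varepsilon d/2}=O(\varepsilon^{-2})=o(d/\varepsilon).$$

*(b) At least one exceptional jump and no medium jump.* Let $T^1(i,j)$ be the total weight of such groups from $i$ to $j$. We have $\sum_je^{j/B}\,\mathbb Ee^{tV_j}\le Cd/\varepsilon$. Decomposing at the exceptional jumps gives
$$\sum_je^{(j-i)/B}\,\mathbb ET^1(i,j)^{\theta t}\le\sum_{q\ge1}(Cd/\varepsilon)^{q+1}e^{-qd^{1/10}/C}=O(d^{-10}).$$
The sum over the $B$ starting indices is negligible.

*(c) At least one medium jump.* Use a second grid, with cells of length $b$. Let $T_r$ be the sum of $T^0(i,j)+T^1(i,j)$ over $i$ in a given cell and $j$ in the cell $r$ places later. Within one cell, $\mathbb E\max_{i\le j}e^{t(V_j-V_i)}\le C$, by (5.7) and the inequalities of Doob and Cauchy–Schwarz. Together with (b), this yields
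$$\sum_{r\ge0}e^{rb/B}\,\mathbb ET_r^{\theta t}\le\frac{Cd}{\varepsilon b}.$$
A medium jump advances by $r$ cells, with $2\le r\le3B/b$. By (5.1), its weight to the power $\theta t$ is at most $C/(rb)$. These bounds sum to at most $C(\log d)/b$. Summing over the cells in which the pieces start and end, we bound the contribution by
$$\frac{CB}b\cdot\frac{d}{\varepsilon b}\sum_{q\ge1}\Big(\frac{Cd\log d}{\varepsilon b^2}\Big)^q\le C\,\frac d\varepsilon\,d^{-1/10}\log d.$$
This proves (5.11).

Now $e^M(1+x_+)$ is an increasing function $\varphi_l(Y)$, so it is at most $\varphi_l(2Y^0)+\varphi_l(2Y')$. Since $(\log y)_+\le(2/\varepsilon)y^{\varepsilon/2}$,
$$\varphi_l(2Y')\le Ce^l\varepsilon^{-1}\big((Y')^\theta+(Y')^{\theta(1+\varepsilon/2)}\big).$$
By (5.11), these terms contribute $o(d/\varepsilon^2)$. Finally $Y^0\le B^2e^{M^*/\theta}$, so Lemma 5.2 gives
$$\mathbb E\varphi_1(2Y^0)\le(1+o(1))\,\mathbb E\big[e^{M^*}(M^*+C\log d)\big]\le(2+o(1))\,d/\varepsilon^2.$$
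This proves (5.10).

**Step 3: optimal layouts.** A *layout* is a sequence of intervals of blocks, the first of which starts at block $0$. The intervals have lengths $l_0,\dots,l_q$ and are separated by gaps of $s_1,\dots,s_q\ge1$ blocks. Put $\Pi=\prod e^{M_r}\prod H_r$, with one factor for each interval and each gap.

Cut each string at its long links. Since $\sum_l(2l)^{-2}\sum_ss^{-2}<1$,
$$\Xi(G,\lambda)\le\sum_{\text{layouts}}\Pi^{1/\theta}\prod_r(2l_r)^{-2}\prod_rs_r^{-2}\le C\,(\sup\Pi)^{1/\theta}.$$
It suffices to prove that $\mathbb E\sup\Pi<\infty$.

An *$s$-cluster* of a layout is a maximal set of consecutive intervals whose inner gaps are all smaller than $s$. Its *value* is $\sum x_r-\sum\log s_r$, summed over its intervals and inner gaps. A layout is *admissible* if, for every $s\ge1$, every $s$-cluster except the first has value at least $\log s$.

Among the layouts inside the first $N$ blocks, any maximizer of $\Pi$ is admissible. To see this, take an $s$-cluster lying between gaps $s',s''\ge s$. Deleting it leaves one gap of at most $s'+s''+2s\sum l_r$ blocks. By maximality and (5.9),
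$$\exp\Big(\sum M_r-\sum\log s_r\Big)\ge\frac{\delta\,s's''}{B(s'+s''+2s\sum l_r)}\ge\frac{\delta s}{4B\sum l_r}.$$
Since $\sum l_r\le\prod(2l_r)$, the value is at least $\log s$. If the cluster is the last one, deleting it shows directly that the left side is at least $s'$.

By monotone convergence, $\mathbb E\sup\Pi$ is at most the expected sum of $\Pi$ over admissible layouts. Integrate out the skipped blocks using (5.9), and sum over the lengths $l_r$. The result is at most the mass of the admissible words $x_0s_1x_1\cdots s_qx_q$ under the measure
$$\prod_r\mu(dx_r)\prod_r\frac\eta{Bs_r}.$$

**Step 4: summation over scales.** Let $\mathcal C_s$ be the set of words whose gaps are all smaller than $s$, and in which every $s'$-cluster has value at least $\log s'$, for all $s'\le s$. Let $m_s$ be the mass of $\mathcal C_s$. Let $\beta_s$ be the integral over $\mathcal C_s$ of the *excess*, defined as the value minus $\log s$. Put
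$$\rho_s=\frac{\eta m_s}{Bs},\qquad u_s=\rho_s+\frac{\eta\beta_s}B.$$

A word in $\mathcal C_{s+1}$ splits, at its gaps equal to $s$, into $r\ge1$ words of $\mathcal C_s$. Its value minus $\log s$ is the sum of their excesses. Hence, if $\rho_s<1$,
$$\beta_{s+1}+m_{s+1}\log(1+1/s)\le\sum_{r\ge1}r\beta_s\rho_s^{r-1}=\frac{\beta_s}{(1-\rho_s)^2}.$$
Since $\log(1+1/s)\ge1/(s+1)$, we get, whenever $u_s<1/2$,
$$u_{s+1}\le\frac{u_s-\rho_s}{(1-\rho_s)^2}\le u_s-(1-2u_s)\rho_s.$$
By (5.10), $u_1\le(2+o(1))\eta/\sigma^2<1/2$. So $(u_s)$ is nonincreasing, each $\rho_s$ is less than $1/2$, and $\sum_s\rho_s\le u_1/(1-2u_1)$.

An admissible word with gaps at most $s$ consists of an admissible word with gaps smaller than $s$, followed by any number of words of $\mathcal C_s$, each preceded by a gap $s$. The total admissible mass is therefore at most $\mu(\mathbb R)\prod_s(1-\rho_s)^{-1}<\infty$. $\square$

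### 5.5 The supercritical side

**Proposition 5.4.** *Let $g=(1-2/d)f_1+d^{-1}\sum_{m\ge2}m^{-2}f_m$, so that $\int g<1$. If $0<\sigma<\kappa$, then $\Xi(g,\lambda)=\infty$ a.s. for all large $d$.*

*Proof.* Now take $\theta=2/(d+6)$ and $\gamma=1+\varepsilon-\log(1-2/d)$. Fix $\delta\in(0,1/2)$ so small that
$$\eta:=e^{1-3\delta}/(2\pi)\quad\text{satisfies}\quad4(1-\delta)\eta>\sigma^2.$$
Call the $\theta$-th power of a weight its *reduced weight*. The string $i,i+1,\dots,j$ has reduced weight at least $e^{V_j-V_i}$. Uniformly in $m\ge d$,
$$(\lambda^{-1}g(\mathbf z))^\theta\ge(1-o(1))\,\frac{e^{2-2I_m(\mathbf z)/d}}{2\pi m}.\tag{5.12}$$
Call a link of length $m\ge d$ *typical* if its displacement satisfies $I_m\le(\frac12+\delta)d$. Its reduced weight is then at least $\eta/m$.

**Step 1: a recursion.** A *pattern* is a nonempty sequence of integer intervals $[i_1,j_1],\dots,[i_q,j_q]$ with $i_{r+1}-j_r\ge d$. Its *score* is
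$$\sum_r(V_{j_r}-V_{i_r})-\sum_r\log\frac{i_{r+1}-j_r}\eta.$$
If its gaps are typical, the string formed by its indices has reduced weight at least $e^{\text{score}}$.

Fix an integer $\nu$ so large that, with $h=\log\nu$,
$$\sum_{r=2}^{\nu-1}\frac{1-r/\nu}{r+1}\ge(1-\delta/2)h.$$
Let $N_j=B\nu^j$. Let $Z_j$ be the best score of a pattern in $[0,N_j]$, minus $\log(N_j/\eta)$. The $\nu$ subintervals of length $N_j$ in $[0,N_{j+1}]$ give independent copies $Z^{(1)},\dots,Z^{(\nu)}$ of $Z_j$, and
$$Z_{j+1}\ge Z^{(i)}-h,\qquad Z_{j+1}\ge Z^{(i)}+Z^{(i+r)}-\log(r+1)-h\quad(r\ge2).\tag{5.13}$$

We propagate the bound
$$\mathbb P(Z_j>y)\ge A_je^{-(1+\varepsilon_j)y},\qquad0\le y<y_j:=2d^{3/5}-2jh.\tag{5.14}$$
By Lemma 5.2, it holds for $j=0$ with $A_0=(2-o(1))\eta/d$ and $\varepsilon_0=a-1$.

Suppose that (5.14) holds at $j$, with $A_j=O(1/d)$ and $\varepsilon_j=O(d^{-1/2})$. Put $\omega=1+\varepsilon_j$. By stochastic domination, we may replace each $Z^{(i)}$ by a variable that equals $-\infty$ with probability $1-A_j$, and otherwise is exponential with rate $\omega$, capped at $y_j$.

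Keep only the outcomes in which exactly one or exactly two of these variables are finite. For $0\le y<y_{j+1}$, (5.13) gives
$$\mathbb P(Z_{j+1}>y)\ge(1-A_j)^\nu A_je^{-\varepsilon_jh}e^{-\omega y}\Big[1+A_j\,\omega y\sum_{r=2}^{\nu-1}\frac{1-r/\nu}{(r+1)^\omega}\Big].$$
Since $\omega\to1$ and $A_jy=o(1)$, the bracket is at least $\exp((1-\delta)hA_jy)$. So (5.14) holds at $j+1$ with
$$A_{j+1}=A_je^{-\varepsilon_jh}(1-A_j)^\nu,\qquad\varepsilon_{j+1}=\varepsilon_j-(1-\delta)hA_j.$$

**Step 2: the flow.** The pair $(dA_j,\sqrt d\,\varepsilon_j)$ follows an Euler scheme, with step $h/\sqrt d$ and local error $O(1/d)$, for
$$\alpha'=-\alpha\chi,\qquad\chi'=-(1-\delta)\alpha,\qquad(\alpha,\chi)(0)=(2\eta,\sigma).$$
The quantity $\mathcal J=2(1-\delta)\alpha-\chi^2$ is conserved, and it is positive by the choice of $\delta$. Thus $\chi'=-(\mathcal J+\chi^2)/2$. So $\chi$ reaches $-1$ in finite time, and until then $\alpha$ stays in a compact subset of $(0,\infty)$.

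The Euler scheme converges on this time interval, which also justifies the bounds on $A_j$ and $\varepsilon_j$ assumed in Step 1. Hence there is $j=O(\sqrt d)$ with $A_j\ge1/(Cd)$ and $\varepsilon_j\le-\frac12d^{-1/2}$. Put $y=d^{3/5}$ and $N=N_j=e^{O(\sqrt d)}$. Then
$$\mathbb P(Z_j>y)\ge(Cd)^{-1}e^{d^{1/10}/2}\,e^{-y}.$$

Call an interval of length $3N$ *good* if two conditions hold: its middle third contains a pattern of score greater than $y+\log(N/\eta)$, and all links of length at least $d$ inside it are typical. By (5.3), the second condition fails with probability at most $9N^2e^{-d/C}=o(e^{-y})$. For large $d$, an interval is therefore good with probability at least $e^{10-y}$.

**Step 3: rare stretches.** Fix such a $d$, and partition the time axis into intervals of length $3N$. Suppose that $q$ consecutive ones are good, and join their patterns.

The displacement of each joining link is the sum of two typical displacements, with total length at most $4N$. By (5.2) and (5.12), its reduced weight is at least
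$$(1-o(1))\,e^{-4\delta}/(8\pi N)\ge e^{-3}\eta/N.$$
The joined string thus has reduced weight at least $e^{q(y-3)}$.

The intervals are good independently of one another. By the Borel–Cantelli lemma, almost surely for all large $q$, there are $q$ consecutive good intervals before time $e^{q(y-9)}$.

The law of the iterated logarithm shows that $I_i(\mathbf S_i)/\log\log i$ is a.s. bounded as $i\to\infty$. So there is a random $\vartheta>0$ such that every link $(0,i)$ has reduced weight at least $\vartheta/i$. Attaching the joined string to the origin gives a string of reduced weight at least $\vartheta e^{6q}$. Since $q$ is arbitrarily large, $\Xi(g,\lambda)=\infty$. $\square$

### 5.6 Proof of Theorem 2.2

The intensity $\lambda$ of Section 5.3 corresponds to
$$c(\sigma)=\lambda^{-1/d}=\exp(1-d^{-1}-\sigma d^{-3/2})=e\big(1-d^{-1}-\sigma d^{-3/2}+O(d^{-2})\big).$$
If $\sigma>\kappa$, Propositions 5.3 and 5.1(a) give $\underline c_d\ge c(\sigma)$ for large $d$. If $0<\sigma<\kappa$, Propositions 5.4 and 5.1(b), together with (5.6), give $\overline c_d\le c(\sigma)$ for large $d$. Since $\underline c_d\le\overline c_d$, letting $\sigma$ tend to $\kappa$ from each side completes the proof. $\square$
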